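\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nid}{N_{\mathrm{id}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Stagnating directions, block size reduction,\\ and the matrix--vector cost of block GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some combinations of the right-hand sides converge before others, block GMRES is usually continued with a smaller block. We give a rule for choosing the directions that are kept, and we bound the total number of matrix--vector products a priori, in exact arithmetic and without restarts. The rule continues with the directions closest to stagnation and holds the others in reserve.

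For any nonsingular $A$, $L$ orthonormal right-hand sides and a tolerance $\eps<1$, at most $m+L-1$ products are used whenever the $m$ largest singular values of $I-A^{-1}$ have product at most $\eps^L$. Over the class of matrices for which these singular values obey given bounds less than one, and in large dimension, no deterministic algorithm that accesses $A$ only through products can save more than $2L-1$ products in the worst case. If $A$ is nonderogatory, the count is also at most the number of steps that ideal GMRES needs for the tolerance $(\gamma\eps/2)^L$, where $\gamma$ measures the separation of the eigenvalues. For diagonalizable matrices and Gaussian right-hand sides we prove a lower bound of the same form, for methods that keep the full block until some combination has converged. A variant of the rule treats right-hand sides that arrive one at a time. Finally, the standard rule, based on the dominant singular vectors of the residual, can need $n$ products on a well-conditioned Hermitian problem of order $n$ that the new rule solves with three.
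\end{abstract}

\noindent\textbf{Key words.} Block GMRES, stagnation, inexact breakdown, principal angles, matrix--vector complexity

\noindent\textbf{AMS subject classifications.} 65F10, 65F50, 68Q25

\section{Introduction}

Block GMRES extends GMRES \cite{SS} to the system
\begin{equation}\label{eq:AXB}
AX=B,\qquad A\in\C^{n\times n}\ \text{nonsingular},\quad B\in\C^{n\times L},
\end{equation}
by minimizing all $L$ residuals over one shared subspace. Soodhalter \cite{S} extended Brown's analysis \cite{Brown} of stagnation to this setting. He showed that a block step can stagnate in some directions while it makes progress in others, and he described this through principal angles. His analysis keeps the block size fixed and names block size reduction as the alternative.

Reduction is common in practice, because different combinations of the right-hand sides may converge at very different times; see \cite{Gut,RS,CGLVC,AGJ,GJX}. Once the block has been reduced, however, the search space is generally not a block Krylov subspace, and the usual polynomial bounds do not apply. We know of no a priori bound on the cost of such a method that reflects the sharing of information between right-hand sides. This leaves two questions. Which directions should be kept, and how many products with $A$ are then needed?

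We answer both by following the product of the sines of the principal angles between the range of $B$ and the residual constraint space. Theorem~\ref{thm:volume} bounds this product in terms of the \emph{number of products with $A$}, no matter which of the available directions were multiplied. That alone does not give convergence, since all of the decrease may go into a sine that is already small. We therefore select directions so that, in a slightly smaller constraint space, no sine ever reaches the tolerance $\eps$. An inertia count shows that this is possible for exactly as long as the true residual exceeds $\eps$. The product of the sines then stays above $\eps^L$, and this limits the length of the iteration.

The key result is Theorem~\ref{thm:main}. For a nonderogatory matrix it says, up to a separation factor in the tolerance, that
\begin{quote}
\emph{$L$ right-hand sides can be solved to tolerance $\eps$ at the cost that ideal GMRES incurs for one right-hand side and tolerance $\eps^L$.}
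\end{quote}
Thus a plateau that delays single-vector convergence is paid for once and not $L$ times. Two companion bounds, in terms of singular values and of the resolvent, hold for every nonsingular matrix. None of the three needs randomness or products with $A^*$.

The paper is organized as follows. Section~\ref{sec:background} reviews block GMRES, block size reduction and the available bounds. Section~\ref{sec:main} contains the new rule, its analysis, a version for sequences of right-hand sides, and two lower bounds. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} concludes.

Throughout, arithmetic is exact and the initial approximation is zero. We write $\R(Y)$ for the range of $Y$, $\|\cdot\|$ for the $2$-norm, $\kappa(Y)$ for the condition number, and $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ for the singular values, continued by zeros. The volume of $Y$ is $\vol(Y)=\det(Y^*Y)^{1/2}$, and $\Pi_\U^\perp$ is the orthogonal projector onto $\U^\perp$. A \emph{product} is one multiplication of $A$ with one vector.

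\section{Background}\label{sec:background}

\subsection{Block Krylov subspaces and principal angles}

Given a search space $\Z$, the smallest residual $B-AX$ with $\R(X)\subseteq\Z$ is $F=\Pi_{A\Z}^\perp B$, and $A\Z$ is called the constraint space. Step $j$ of block GMRES uses
\[
\Z=\K_j(A,B)=\R\bigl([\,B\ \ AB\ \ \cdots\ \ A^{j-1}B\,]\bigr),
\]
and we call its residual $F_j$. For $B$ of rank $L$ and any subspace $\U$, put
\begin{equation}\label{eq:s}
s(B,\U)=\frac{\vol(\Pi_\U^\perp B)}{\vol(B)} .
\end{equation}
This is the product of the sines of the principal angles between $\R(B)$ and $\U$. It cannot increase when $\U$ is enlarged.

It is shown in \cite{S} that, in the absence of breakdown, the CS-decomposition of the $j$th orthogonal transformation in block GMRES yields the principal angles between $\R(F_{j-1})$ and $A\K_j(A,B)$. Right angles correspond to stagnating directions. They occur when the block FOM matrix is singular, that is, when $\Z\cap(A\Z)^\perp\ne\{0\}$. The quantity $s(B,A\K_j(A,B))$ is the product of the sines from all of the first $j$ steps.

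\subsection{Block size reduction and existing bounds}\label{sec:existing}

The standard reduction rule is due to Robb\'e and Sadkane \cite{RS}. It enlarges $\Z$ by the left singular vectors of $F$ whose singular values exceed $\eps$, after orthogonalizing them against $\Z$. The remaining Arnoldi directions are stored and may be used later. This rule and close variants of it underlie the methods of \cite{CGLVC,AGJ,GJX}.

For $L=1$, the relative residual after $N$ products is at most the ideal GMRES quantity \cite{GT}
\[
\varphi_N(A)=\min\{\|f(A)\|:\ \deg f\le N,\ f(0)=1\}.
\]
We write $\Nid(\eta)=\min\{N:\varphi_N(A)\le\eta\}$. Other classical estimates use the resolvent on a contour \cite{NRT} or products of singular values \cite{Moret}.

For block GMRES with a fixed block size, the bounds in \cite{SG} use polynomials whose degree is the number of block steps. No bound can depend on the eigenvalues alone \cite{KS}. In the Hermitian case more is known: block CG effectively removes $L-1$ extreme eigenvalues \cite{OLeary}, and Gaussian starting blocks admit stronger estimates \cite{CHLZ,CEMMR}. The matrix--vector complexity of a single system has recently been determined for several classes of matrices \cite{DEM,CEMMU}. For recycling over a sequence of systems, the survey \cite{SdSK} reports little convergence analysis.

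\section{Main Results}\label{sec:main}

We begin with two definitions. The first describes the constraint spaces that a reduction rule can produce.

\begin{definition}\label{def:reach}
A subspace $\U$ is \emph{reachable from $B$} if it has a basis $u_1,\dots,u_m$ with
\[
u_i\in A\bigl(\R(B)+\spn\{u_1,\dots,u_{i-1}\}\bigr),\qquad i=1,\dots,m .
\]
\end{definition}

Every initial segment of such a basis spans a reachable subspace, and Gram--Schmidt orthonormalization preserves the defining property. If $\Z_1=\R(B)$ and $\Z_j\subseteq\Z_{j+1}\subseteq\Z_j+A\Z_j$, then $\Z_{j+1}\subseteq\R(B)+A\Z_j$ by induction, so every $A\Z_j$ is reachable. This covers block GMRES and the rule of \cite{RS}.

\begin{definition}\label{def:gamma}
For $n\ge2$, the \emph{relative separation} of $A$ is
\[
\gamma=\gamma(A)=\frac1{\|A\|}\min\bigl\{\|AY-YA^T\|_F:\ Y^T=-Y,\ \|Y\|_F=1\bigr\}.
\]
\end{definition}

Clearly $\gamma\le2$. By a theorem of Taussky and Zassenhaus \cite{TZ}, all solutions of $AY=YA^T$ are symmetric if and only if $A$ is nonderogatory. So $\gamma>0$ precisely for nonderogatory matrices, including defective ones. If $A=W\diag(\lambda_i)W^{-1}$, the substitution $Y=WY'W^T$ gives
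\[
\gamma\ge\frac{\min_{i\ne j}|\lambda_i-\lambda_j|}{\kappa(W)^2\|A\|}.
\]

\subsection{The product of the sines}\label{sec:volume}

We need two lemmas. The first shows that every product with $A$ adds one zero to a certain determinant. Counts of this kind are familiar from linear systems theory \cite{Rosenbrock}.

\begin{lemma}\label{lem:zeros}
Let $\U$ be reachable from $B$ with $\dim\U=m$, and let $Y\in\C^{n\times L}$ have columns orthogonal to $\U$. Then $G(w)=Y^*A(I-wA)^{-1}B$ satisfies $\det G(w)=O(w^m)$ as $w\to0$.
\end{lemma}

\begin{proof}
Collect the basis of Definition~\ref{def:reach} in a matrix $U$. Then $U=A(BK+UT)$, where $K\in\C^{L\times m}$ and $T\in\C^{m\times m}$ is strictly upper triangular. Put $H(w)=Y^*A(I-wA)^{-1}U$. Since $Y^*U=0$,
\[
wH(w)=Y^*(I-wA)^{-1}U=G(w)K+H(w)T .
\]
The matrix $\left[\begin{smallmatrix}K\\T\end{smallmatrix}\right]$ has rank $m$ because $U$ does. Hence there are constant matrices $D_1,D_2$ for which $\left[\begin{smallmatrix}D_1&K\\D_2&T\end{smallmatrix}\right]$ is square and nonsingular. Now take determinants in
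\[
\begin{bmatrix}G&H\\0&I\end{bmatrix}
\begin{bmatrix}D_1&K\\D_2&T-wI\end{bmatrix}
=\begin{bmatrix}GD_1+HD_2&0\\D_2&T-wI\end{bmatrix}.
\]
The second factor on the left is nonsingular at $w=0$. The right side has determinant $(-w)^m\det(GD_1+HD_2)$, and $G$ and $H$ are analytic at $0$.
\end{proof}

For a polynomial $f$, let $\Psi_j(x_1,\dots,x_j)$ be the value at the origin of the polynomial of degree less than $j$ that interpolates $f$ at $x_1,\dots,x_j$. The remainder formula for interpolation shows that, for $f(z)=\sum_tf_tz^t$,
\begin{equation}\label{eq:Psi}
\Psi_j=f_0+(-1)^{j-1}\sum_{t\ge0}f_{t+j}\;x_1\cdots x_j\;h_t(x_1,\dots,x_j),
\end{equation}
where $h_t$ is the complete homogeneous symmetric polynomial of degree $t$. In particular, $\Psi_j$ is a symmetric polynomial. On $(\C^n)^{\otimes j}$, let $A_i$ denote $A$ acting on the $i$th factor.

\begin{lemma}\label{lem:neville}
If $\gamma>0$, then every antisymmetric tensor $\xi\in(\C^n)^{\otimes j}$ satisfies
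\[
\|\Psi_j(A_1,\dots,A_j)\,\xi\|\le(2/\gamma)^{j-1}\|f(A)\|\,\|\xi\| .
\]
\end{lemma}

\begin{proof}
For $j=1$ we have $\Psi_1=f$. Let $j\ge2$ and put $\eta=\Psi_j(A_1,\dots,A_j)\xi$. Neville's recurrence for interpolating polynomials gives
\[
(A_2-A_1)\eta=A_2\Psi_{j-1}(A_1,A_3,\dots,A_j)\xi-A_1\Psi_{j-1}(A_2,A_3,\dots,A_j)\xi .
\]
The tensor $\eta$ is antisymmetric because $\Psi_j$ is symmetric. Fixing all but its first two indices gives skew-symmetric matrices, so the left side has norm at least $\gamma\|A\|\|\eta\|$. Fixing one index of $\xi$ gives antisymmetric tensors of order $j-1$. By induction, each term on the right therefore has norm at most $\|A\|(2/\gamma)^{j-2}\|f(A)\|\|\xi\|$.
\end{proof}

For $N\ge L-1$, let $\beta_N=\beta_N(A,L)$ be the infimum of all of the following numbers:
\begin{align}
&\prod_{i=1}^{N-L+1}\sigma_i(I-\alpha A^{-1}),&&\alpha\in\C;\label{eq:b1}\\
&(2/\gamma)^{L-1}\varphi_N(A),&&\text{if }\gamma>0;\label{eq:b2}\\
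&\frac1{2\pi}\oint_\Gamma|f(z)|\prod_{i=1}^L\sigma_i\bigl(A(A-zI)^{-1}\bigr)\frac{|dz|}{|z|},&&\deg f\le N,\ f(0)=1.\label{eq:b3}
\end{align}
In \eqref{eq:b3}, $\Gamma$ is any finite union of closed contours that winds once around each eigenvalue and does not wind around the origin.

\begin{theorem}\label{thm:volume}
Let $B$ have rank $L$, let $N\ge L-1$, and let $\U$ be reachable from $B$ with $\dim\U\ge N-L+1$. Then $s(B,\U)\le\beta_N$.
\end{theorem}

\begin{proof}
By passing to an initial segment of the basis, we may assume that $m=\dim\U=N-L+1$. We may also assume that $s(B,\U)>0$.

For \eqref{eq:b1} we carry Moret's determinant argument \cite{Moret} over to blocks. Let $U$ be an orthonormal basis as in Definition~\ref{def:reach}, and put $M=I-\alpha A^{-1}$. Each $A^{-1}u_i$ is a combination of the columns of $[B\ \,U]$ that precede $u_i$. Column operations that preserve volume therefore turn $[B\ \,U]$ into $[B\ \,MU]$, and
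\[
\vol(\Pi_\U^\perp B)=\vol([B\ \,U])=\vol([B\ \,MU])\le\vol(B)\prod_{i=1}^m\sigma_i(M).
\]

For the other two bounds, let $Y$ be an orthonormal basis of $\R(\Pi_\U^\perp B)$. Then $|\det(Y^*B)|=\vol(\Pi_\U^\perp B)$, and Lemma~\ref{lem:zeros} applies. Fix $f$ with $\deg f\le N=m+L-1$ and $f(0)=1$.

Let $\xi_B$ and $\xi_Y$ be the antisymmetrized tensor products of the columns of $B$ and $Y$. We scale them so that $\xi_Y^*M^{\otimes L}\xi_B=\det(Y^*MB)$ for every matrix $M$, with $\|\xi_B\|=\vol(B)$ and $\|\xi_Y\|=1$. For small $w$,
\[
\det G(w)=\xi_Y^*\prod_{i=1}^LA_i(I-wA_i)^{-1}\xi_B
=\sum_{t\ge0}w^t\;\xi_Y^*A_1\cdots A_L\,h_t(A_1,\dots,A_L)\,\xi_B .
\]
The terms with $t<m$ vanish by Lemma~\ref{lem:zeros}, and these are the only values of $t$ that occur in \eqref{eq:Psi} for $j=L$. Hence
\[
\det(Y^*B)=\xi_Y^*\,\Psi_L(A_1,\dots,A_L)\,\xi_B .
\]
Lemma~\ref{lem:neville} now gives the bound \eqref{eq:b2}.

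Finally, put $g(z)=\det\bigl(Y^*A(A-zI)^{-1}B\bigr)=(-z)^{-L}\det G(1/z)$. This rational function has poles only at eigenvalues of $A$, and it is $O(z^{-m-L})$ at infinity. Thus $f(z)g(z)/z=O(z^{-2})$, so its residues sum to zero, and
\[
\det(Y^*B)=g(0)=-\frac1{2\pi \mathrm{i}}\oint_\Gamma f(z)g(z)\frac{dz}z .
\]
Since $|g(z)|\le\vol(B)\prod_{i\le L}\sigma_i(A(A-zI)^{-1})$, the bound \eqref{eq:b3} follows.
\end{proof}

For $j$ steps of block GMRES without breakdown, the theorem allows polynomials of degree $(j+1)L-1$ in place of $j$. What matters below is that it holds equally for every other choice of directions.

\subsection{A rule for reducing the block size}\label{sec:rule}

We assume that $\sigma_L(B)>\eps>0$. For $\eps<1$ this can be arranged by replacing $B$ with an orthonormal basis of its range, in which case $\eps$ bounds the relative residual of every linear combination of the right-hand sides.

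As in simpler GMRES \cite{WZ,LZ}, we orthonormalize a basis of the constraint space. We split it into a part $U$ that has already been multiplied by $A$ and a part $Q$, with $L$ columns, that has not. The method maintains three properties.
\begin{enumerate}
\item[(P1)] The space $\U=\R(U)$ is reachable from $B$.
\item[(P2)] The matrix $E=\Pi_\U^\perp B$ satisfies $\sigma_L(E)>\eps$.
\item[(P3)] The columns of $[U\ \,Q]$ are an orthonormal basis of $A\Z$, where $\Z=\R(B)\oplus\U$.
\end{enumerate}
Property (P2) is a barrier condition, in the spirit of \cite{BSS}. It is imposed on $E$ and not on the true residual.

\medskip
\noindent\textbf{Algorithm 1.} Start with $U$ empty, $E=B$, and $Q$ an orthonormal basis of $\R(AB)$. Repeat the following steps.
\begin{enumerate}
\item Form the $L\times L$ matrices $C=Q^*E$ and $S=E^*E-\eps^2I$.
\item Compute a unitary matrix $[P_1\ \,P_2]$ of eigenvectors of $CS^{-1}C^*$, where the $p$ columns of $P_1$ belong to the eigenvalues \emph{less than one}.
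\item If $p=0$, return the minimum residual approximation $X$ from $\Z$.
\item Put $Q_1=QP_1$ and compute $AQ_1$. Orthogonalize it against $U$ and $Q$, and let $Q_{\rm new}$ be an orthonormal basis for the result.
\item Update $U\leftarrow[U\ \,Q_1]$, $E\leftarrow E-Q_1Q_1^*E$, and $Q\leftarrow[QP_2\ \,Q_{\rm new}]$.
\end{enumerate}

The orthogonalization coefficients give a nonsingular matrix $T$ with $A[B\ \,U]=[U\ \,Q]T$. So $X=[B\ \,U]T^{-1}[U\ \,Q]^*B$ needs no further products, and the total number of products is $L+\dim\U$.

For $\eps=0$, the eigenvalues in Step 2 would be the squared cosines of the principal angles between $\R(E)$ and $A\Z$. Before the first reduction these are the angles studied in \cite{S}. The rule thus continues with the directions that have \emph{small} cosines, that is, with those closest to stagnation.

\begin{lemma}\label{lem:inertia}
Suppose that {\rm(P1)--(P3)} hold, and let $F=\Pi_{A\Z}^\perp B$. Then $p$ is the number of singular values of $F$ that exceed $\eps$. If $p>0$, then $Q_{\rm new}$ has $p$ columns and {\rm(P1)--(P3)} hold after the update.
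\end{lemma}

\begin{proof}
By (P2), $S$ is positive definite. By (P3), $F=E-QC$ and $F^*F=E^*E-C^*C$. With $\widehat C=CS^{-1/2}$,
\[
F^*F-\eps^2I=S^{1/2}\bigl(I-\widehat C^*\widehat C\bigr)S^{1/2}.
\]
Because $\widehat C$ is square, $\widehat C^*\widehat C$ has the same eigenvalues as $\widehat C\widehat C^*=CS^{-1}C^*$. The first claim follows from Sylvester's law of inertia.

Mark updated quantities with a subscript $+$. The columns of $Q_1$ lie in $A\Z=A(\R(B)+\U)$, so (P1) persists. Next, $E_+=\Pi_{\U_+}^\perp B$ and
\[
E_+^*E_+-\eps^2I=S^{1/2}\bigl(I-\widehat C^*P_1P_1^*\widehat C\bigr)S^{1/2}.
\]
This matrix is positive definite since $\|P_1^*\widehat C\|<1$, which proves (P2). In particular $\R(B)\cap\U_+=\{0\}$, so $\dim\Z_+=\dim\Z+p$. As $A$ is nonsingular, $A\Z_+=A\Z+\R(AQ_1)$ has dimension $\dim A\Z+p$. Hence $Q_{\rm new}$ has $p$ columns, and (P3) holds.
\end{proof}

We can now prove the central result.

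\begin{theorem}\label{thm:main}
Let $A$ be nonsingular and $\sigma_L(B)>\eps>0$. Algorithm 1 does not break down, and it returns $X$ with $\|B-AX\|\le\eps$. It agrees with block GMRES until some singular value of the residual is at most $\eps$. It uses at most $N$ products, for every $N\ge L-1$ such that
\begin{equation}\label{eq:main}
\vol(B)\,\beta_N(A,L)\le\eps^L .
\end{equation}
\end{theorem}

\begin{proof}
Properties (P1)--(P3) hold initially, and hence always, by Lemma~\ref{lem:inertia}. Every pass with $p>0$ enlarges $\U$, so the algorithm stops. It stops exactly when $\|F\|\le\eps$. As long as $p=L$, the update gives $\U_+=A\Z$ and $\Z_+=\R(B)+A\Z$, which are the spaces of block GMRES.

At termination, (P2) gives
\[
s(B,\U)=\frac{\vol(E)}{\vol(B)}>\frac{\eps^L}{\vol(B)}\ge\beta_N .
\]
By (P1) and Theorem~\ref{thm:volume}, this forces $\dim\U\le N-L$. The number of products is $L+\dim\U\le N$.
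\end{proof}

The block size at each step is the numerical rank of the residual, as it is in \cite{RS}. Only the choice of directions differs. No dependent vector is ever produced, so no replacement vectors are needed.

\begin{corollary}\label{cor:counts}
Let $B$ have orthonormal columns, let $0<\eps<1$, and let $N_{\rm alg}$ be the number of products used by Algorithm 1.
\begin{enumerate}
\item[\rm(a)] If $A$ is nonderogatory, then $N_{\rm alg}\le\Nid\bigl((\gamma\eps/2)^L\bigr)$.
\item[\rm(b)] If $\prod_{i=1}^m\sigma_i(I-\alpha A^{-1})\le\eps^L$ for some $\alpha\in\C$, then $N_{\rm alg}\le m+L-1$.
\item[\rm(c)] If $\sigma_1(I-\alpha A^{-1})\le\mu$ and $\sigma_{q+1}(I-\alpha A^{-1})\le\rho$, where $0<\rho<1\le\mu$, then
\[
N_{\rm alg}\le L-1+\left\lceil\frac{L\log(1/\eps)+q\log(\mu/\rho)}{\log(1/\rho)}\right\rceil .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $N=\Nid((\gamma\eps/2)^L)$. Since $\gamma\le2$, we have $(2/\gamma)^{L-1}\varphi_N(A)\le\eps^L$. Also $N\ge L$, for otherwise $\beta_{L-1}<1=s(B,\{0\})$, contrary to Theorem~\ref{thm:volume}. So \eqref{eq:main} holds. Part (b) is \eqref{eq:main} with \eqref{eq:b1}. For (c), use (b) and the bound $(\mu/\rho)^q\rho^m$ for the product, which is valid for $m\ge q$.
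\end{proof}

In (c), the $q$ exceptional directions are charged once, independently of $L$ and without any condition on the eigenvectors. If $\sigma_i(I-A^{-1})\le c\,i^{-a}$ with $a>0$, as is typical of discretized integral equations of the second kind, then the product in (b) is at most $c^m/(m!)^a$. For fixed $a$, $c$ and $\eps$ this gives $N_{\rm alg}\le L+O(L/\log L)$ as $L\to\infty$, uniformly in $n$.

Some separation factor is unavoidable in (a); see Section~\ref{sec:ex1}. When $\gamma$ is small, \eqref{eq:b3} can be used instead. Taking $f$ there to be the $L$th power of a polynomial of degree $k$ gives a resolvent criterion for $N_{\rm alg}\le kL$, the cost of $L$ separate runs of $k$ steps.

\subsection{The case of right-hand sides that arrive one at a time}\label{sec:online}

The loop of Algorithm 1 can be resumed from any state that satisfies (P1)--(P3). This yields a recycling method, with an unrestricted recycled space, whose total cost has a bound of the same kind.

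\begin{theorem}\label{thm:online}
Let $0<\eps<1$, and let vectors $b_1,\dots,b_J$ of norm at most one be revealed one at a time. There is a deterministic method that, without knowing $J$, returns $x_i$ with $\|b_i-Ax_i\|\le2\eps$ before it sees $b_{i+1}$. In total it uses at most $N$ products, for every $N\ge J$ such that
\[
\prod_{i=1}^{N-J+1}\sigma_i(I-\alpha A^{-1})\le\eps^{2J}\ \text{ for some }\alpha\in\C,
\]
or such that $\gamma>0$ and $(2/\gamma)^{J-1}\varphi_N(A)\le\eps^{2J}$.
\end{theorem}

\begin{proof}
We keep a matrix $B$ with $\ell$ columns, initially none, and a state satisfying (P1)--(P3) with $\ell$ in place of $L$. When $b$ arrives, write
\[
b=u+By+d,\qquad u\in\U,\quad d\perp\U+\R(B).
\]
Then $\Pi_\U^\perp b=Ey+d$ is an orthogonal sum, so $\|d\|\le1$ and, by (P2), $\|y\|\le1/\eps$. We make two adjustments.

First, if $\|y\|>1$, replace $B$ and $E$ by $BD$ and $ED$, where $D=I+(\|y\|-1)yy^*/\|y\|^2$, and replace $y$ by $y/\|y\|$. This leaves $By$ and $\R(B)$ unchanged. It preserves (P2) because $D-I$ is positive semidefinite, and it multiplies $\vol(B)$ by at most $1/\eps$.

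Second, if $\|d\|>\eps$, append $d$ to both $B$ and $E$, and use the product $Ad$ to extend $Q$ by one column. Since $d\perp\R(E)$, property (P2) persists, and so do (P1) and (P3). The volume of $B$ does not increase.

Now run the loop of Algorithm 1 until $p=0$. We have $u\in A\Z$ and $\dist(By,A\Z)\le\eps\|y\|\le\eps$. Also $\dist(d,A\Z)\le\eps$, whether or not $d$ was appended. So the minimum residual approximation from $\Z$ has residual at most $2\eps$.

After $J$ vectors, $\ell\le J$ and $\vol(B)\le\eps^{-J}$. If $\ell=0$, no products were used. Otherwise (P2) gives $s(B,\U)>\eps^{\ell+J}\ge\eps^{2J}$, and $\ell+\dim\U$ products were used. Suppose that this number exceeds $N$. Then $\dim\U\ge N-\ell+1\ge N-J+1$. By Theorem~\ref{thm:volume}, $s(B,\U)$ is at most $\prod_{i\le N-J+1}\sigma_i(I-\alpha A^{-1})$. If $\gamma>0$, it is also at most $(2/\gamma)^{\ell-1}\varphi_N(A)\le(2/\gamma)^{J-1}\varphi_N(A)$. Either hypothesis gives a contradiction.
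\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We first show that Corollary~\ref{cor:counts}(b) is optimal up to an additive term, even among algorithms that are not of Krylov type. The proof uses a resisting oracle, following Nemirovsky and Yudin \cite{NY}.

\begin{theorem}\label{thm:minimax}
Let $1>\tau_1\ge\tau_2\ge\cdots>0$ and $0<\eps<1$. Let $m_*$ be the least $m$ with $\tau_1\cdots\tau_m\le\eps^L$, let $n\ge L+2m_*$, and let $B\in\C^{n\times L}$ have orthonormal columns. Consider the class of nonsingular $A\in\C^{n\times n}$ with $\sigma_i(I-A^{-1})\le\tau_i$ for all $i$.
\begin{enumerate}
\item[\rm(a)] Algorithm 1 uses at most $m_*+L-1$ products for every $A$ in the class.
\item[\rm(b)] Every deterministic algorithm that accesses $A$ only through products $z\mapsto Az$, and that achieves $\|B-AX\|\le\eps$ throughout the class, uses at least $m_*-L$ products for some $A$ in the class.
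\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Corollary~\ref{cor:counts}(b). For (b), assume $m_*>L$. We construct $A$ while the algorithm runs. Queries in the span of earlier ones are answered by linearity. Let $\Z_j$ be the span of the first $j$ independent queries, where $j<m_*$.

Suppose that we have a basis $x_1,\dots,x_{j-1}$ of $\Z_{j-1}$ and orthonormal vectors $g_1,\dots,g_{j-1}$ such that the vectors $u_i=x_i+\tau_ig_i$ are orthonormal. Choose $x_j\in\Z_j$ orthogonal to $u_1,\dots,u_{j-1}$ with $\|x_j\|^2=1-\tau_j^2$. Then $x_j\notin\Z_{j-1}$. Indeed, if $x_j=\sum_{i<j}c_ix_i$, then
\[
0=\Bigl|\Bigl(\sum_{i<j}c_iu_i\Bigr)^*x_j\Bigr|\ge(1-\tau_1)\|c\|^2,
\]
which would give $x_j=0$. Choose a unit vector $g_j$ orthogonal to $\R(B)$, to $\Z_j$ and to $g_1,\dots,g_{j-1}$; the bound on $n$ leaves room for this. Then $u_j=x_j+\tau_jg_j$ is a unit vector orthogonal to the earlier $u_i$. We declare $Ax_j=u_j$, which determines the answer to the query.

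After any number $m<m_*$ of such steps, put $M=\sum_{j\le m}\tau_jg_ju_j^*$ and $A=(I-M)^{-1}$. The nonzero singular values of $M$ are $\tau_1,\dots,\tau_m$, so $A$ is in the class. Also $(I-M)u_j=x_j$, so $A$ agrees with all of the answers.

If the algorithm asks for an $(m_*-L)$th product, we are done. Otherwise it returns $X$ after at most $m_*-L-1$ products, and we treat the columns of $X$ as $L$ further queries. Then $m<m_*$ and $\R(AX)\subseteq\U=\spn\{u_1,\dots,u_m\}$. The vector $g_j$ is orthogonal to $\R(B)+\spn\{u_1,\dots,u_{j-1}\}$ and $g_j^*u_j=\tau_j$, so $u_j$ has distance at least $\tau_j$ from that space. Therefore
\[
\|B-AX\|^L\ge\vol(\Pi_\U^\perp B)=\vol([B\ \,u_1\ \cdots\ u_m])\ge\tau_1\cdots\tau_m>\eps^L,
\]
which is a contradiction.
\end{proof}

Our second lower bound concerns one fixed matrix. It shows that the exponent $L$ in Corollary~\ref{cor:counts}(a) describes typical right-hand sides, whatever is done after the first reduction.

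\begin{theorem}\label{thm:gauss}
Let $A=W\Lambda W^{-1}$ be nonsingular, where $\Lambda=\diag(\lambda_i)$ and $W$ has unit columns. Let $L\le n$ and $\eps,\delta\in(0,1)$, and put
\[
\Theta=9\,n^3L\,\kappa(A)\,\kappa(W)^3\,\delta^{-2}.
\]
Let $B$ be an orthonormal basis for the range of an $n\times L$ matrix $\Omega$ with independent standard complex Gaussian entries. With probability at least $1-\delta$, every method that performs full block GMRES steps until $\sigma_L(F_j)\le\eps$ uses at least $\Nid\bigl((\Theta\eps)^L\bigr)-L$ products.
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $d:=(k+1)L<\Nid((\Theta\eps)^L)$. If $k<0$, there is nothing to prove. Otherwise $\varphi_d(A)>(\Theta\eps)^L$, and in particular $A$ has at least $d+1$ distinct eigenvalues. Put $\sigma=\sigma_L(F_k)$, where $F_0=B$. We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
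\varphi_d(A)^{1/L}\le\Theta\sigma .
\end{equation}
Then $\sigma>\eps$, so the method performs step $k+1$ in full and uses at least $d\ge\Nid((\Theta\eps)^L)-L$ products.

Let $V=W^{-1}\Omega$ have rows $v_i^T$, and put $t=\delta/(3n)$. The density of $V$ is proportional to $\exp(-\|WV\|_F^2)$, and $W$ has unit columns. So, given the other rows, $v_i$ is a translate of a standard complex Gaussian vector. If a positive semidefinite matrix $M$ depends only on the other rows, then comparison with its top eigenvector shows that
\begin{equation}\label{eq:anti}
v_i^TM\bar v_i\ge t\|M\|
\end{equation}
fails with probability at most $t$. We shall use \eqref{eq:anti} for $2n$ matrices, together with Markov's bound $\|\Omega\|_F^2\le3nL/\delta$. All of these hold with probability at least $1-\delta$.

Identify the $\C^L$-valued polynomials $p$ of degree at most $k$ with $\C^d$, and write $p(\lambda_i)=\Phi_ip$. Let $T\in\C^{n\times d}$ have rows $v_i^T\Phi_i$, so that $\R(T)=\K_{k+1}(\Lambda,V)$. Almost surely $T$ has rank $d$ even after any one row is deleted. Indeed, among the remaining rows we may pick $d$ with distinct $\lambda_i$ and set $k+1$ of the corresponding $v_i$ equal to each coordinate vector. This makes a $d\times d$ minor nonzero, so that minor is a nonzero polynomial in $V$.

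\emph{Step 1: one small singular value makes the next residual small.} Let $G_i$ be the Gram matrix of $T$ without row $i$, let $M_i=\Phi_iG_i^{-1}\Phi_i^*$, and let $\Pi=\Pi_{\R(T)}^\perp$. The Sherman--Morrison formula and the inequality $p^*G_ip\le\|Tp\|^2$ give
\[
\|\Pi e_i\|^2=\frac1{1+v_i^TM_i\bar v_i},\qquad\|p(\lambda_i)\|^2\le\|M_i\|\,\|Tp\|^2 .
\]
By \eqref{eq:anti} for $M_i$, we have $\|\Pi e_i\|\,\|p(\lambda_i)\|\le t^{-1/2}\|Tp\|$ for all $i$ and $p$.

The smallest singular value of the block GMRES residual for $\Omega$ at step $k$ is at most $\sigma\|\Omega\|$. So there is $p$ with $\|p(0)\|=1$ and $\|Tp\|\le\|W^{-1}\|\|\Omega\|\sigma$. The scalar polynomial $q(z)=p(0)^*p(z)$ has $q(0)=1$, and
\[
\|\Pi q(\Lambda)\|_F\le\sqrt{n/t}\;\|W^{-1}\|\|\Omega\|\sigma .
\]
The columns of $(q(\Lambda)-I)\Lambda^{-1}V$ lie in $\R(T)$, so $\Pi\Lambda^{-1}V=\Pi q(\Lambda)\Lambda^{-1}V$. Put $K=\Lambda T$ and $\widehat F=\Pi_{\R(K)}^\perp V$. The columns of $V-\Lambda\Pi\Lambda^{-1}V$ lie in $\R(K)$, and therefore
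\begin{equation}\label{eq:step1}
\|\widehat F\|_F\le\|\Lambda\Pi q(\Lambda)\Lambda^{-1}V\|_F\le\kappa(A)\sqrt{n/t}\;\|W^{-1}\|^2\|\Omega\|_F^2\,\sigma .
\end{equation}

\emph{Step 2: a small block residual yields a small scalar polynomial.} We use volume sampling \cite{DRVW}. Let $\mathcal I$ range over the sets of $d$ rows for which the submatrix $K_{\mathcal I}$ is nonsingular. The weights $\omega_{\mathcal I}=|\det K_{\mathcal I}|^2/\det(K^*K)$ sum to one. There is a unique $L\times L$ matrix polynomial $P_{\mathcal I}$ of degree at most $k+1$ with
\[
P_{\mathcal I}(0)=I,\qquad v_i^TP_{\mathcal I}(\lambda_i)=0\quad(i\in\mathcal I),
\]
and it depends only on the rows in $\mathcal I$. For $j\notin\mathcal I$, the number $\det K_{\mathcal I}\cdot v_j^TP_{\mathcal I}(\lambda_j)e_l$ is, up to sign, the minor of $[K\ \,Ve_l]$ on the rows $\mathcal I\cup\{j\}$. Each such minor arises at most $d+1$ times, so the Cauchy--Binet formula gives
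\[
\sum_{\mathcal I}\omega_{\mathcal I}\sum_{j\notin\mathcal I}\|v_j^TP_{\mathcal I}(\lambda_j)\|^2\le(d+1)\|\widehat F\|_F^2\le n\|\widehat F\|_F^2 .
\]
The matrix $M_j'=\sum_{\mathcal I\not\ni j}|\det K_{\mathcal I}|^2P_{\mathcal I}(\lambda_j)P_{\mathcal I}(\lambda_j)^*$ does not depend on $v_j$. By \eqref{eq:anti} for $M_j'$ and the inequality $\|M_j'\|\ge\operatorname{tr}(M_j')/L$,
\[
\sum_{\mathcal I}\omega_{\mathcal I}\sum_{j\notin\mathcal I}\|P_{\mathcal I}(\lambda_j)\|_F^2\le\frac{Ln}t\|\widehat F\|_F^2 .
\]
Choose $\mathcal I$ for which the inner sum obeys this bound, and let $f=\det P_{\mathcal I}$. Then $\deg f\le d$, $f(0)=1$, and $f(\lambda_i)=0$ for $i\in\mathcal I$. For $j\notin\mathcal I$, the arithmetic--geometric mean inequality gives
\[
|f(\lambda_j)|^{1/L}\le L^{-1/2}\|P_{\mathcal I}(\lambda_j)\|_F\le\sqrt{n/t}\;\|\widehat F\|_F .
\]
Hence $\varphi_d(A)^{1/L}\le\kappa(W)\sqrt{n/t}\,\|\widehat F\|_F$. Combining this with \eqref{eq:step1}, $\|W^{-1}\|\le\kappa(W)$, $n/t=3n^2/\delta$ and $\|\Omega\|_F^2\le3nL/\delta$ proves \eqref{eq:goal}.
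\end{proof}

Algorithm 1 is one of the methods covered by Theorem~\ref{thm:gauss}. For a matrix with distinct eigenvalues and Gaussian right-hand sides, its cost therefore satisfies
\[
\Nid\bigl((\Theta\eps)^L\bigr)-L\ \le\ N_{\rm alg}\ \le\ \Nid\bigl((\gamma\eps/2)^L\bigr)
\]
with probability at least $1-\delta$. The upper bound holds for all orthonormal right-hand sides.

\section{Examples}\label{section.examples}\label{sec:examples}

The examples below are worked out exactly; no floating point experiments are reported. As in \cite{Brown,S}, we use the cyclic shift $A_{st}$, which maps each coordinate vector to the next. We take $0<\eps\le1/2$.

\subsection{Total stagnation}\label{sec:ex1}

Let $A=A_{st}$ have order $n=qL$, and let $B=[e_1\ \,e_{q+1}\ \cdots\ e_{(L-1)q+1}]$. Block GMRES stagnates totally for $q-1$ steps, and Algorithm 1 uses $n$ products. Here $\gamma>0$, $\varphi_N(A)=1$ for $N<n$, and $\varphi_n(A)=0$. So Corollary~\ref{cor:counts}(a) holds with equality, and the degree in \eqref{eq:b2} cannot be raised by one.

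The direct sum of $L\ge2$ shifts of order $q$, with the same $B$, also takes $qL$ products, although $\varphi_q=0$ for that matrix. This shows that the dependence on $\gamma$ cannot simply be dropped.

\subsection{Partial stagnation}

Let $A=A_{st}\oplus D\oplus\cdots\oplus D$ have $L$ diagonal blocks of order $q\ge2$, where $D$ is diagonal with distinct entries in $[1,1+\eps]$. Let the first column of $B$ be $e_1$. For $i\ge2$, let the $i$th column be the normalized vector of ones on the $i$th block.

Block GMRES runs for $q$ steps, because the first column stagnates until then. No dependent vector appears earlier, so it uses $qL$ products. In Algorithm 1 the matrices $C$ and $S$ are diagonal, and all columns but the first meet the tolerance after one step. The algorithm continues with the stagnating direction alone and uses $q+L-1$ products.

\subsection{Failure of the standard rule}

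Let $A=\diag(1,-1)\oplus D$, where $D$ is diagonal of order $n-2\ge2$ with distinct entries in $[1,1+\eps]$. Then $A$ is Hermitian and $\kappa(A)\le3/2$. Let $z=(e_1+e_2)/\sqrt2$, let $d$ be the normalized vector of ones on the last $n-2$ coordinates, and put $B=[z+d\ \ d]$. Then $\sigma_2(B)=(\sqrt5-1)/2>\eps$.

Let $r_j$ be the $j$th GMRES residual for the right-hand side $d$, and put $\rho_j=\|r_j\|$. We have $0<\rho_j\le\eps/2$ for $1\le j<n-2$. We claim that the rule of Section~\ref{sec:existing} produces the search spaces
\[
\Z_j=\spn\{z\}+\K_j(A,d),\qquad j=1,\dots,n-2 .
\]
This is true for $j=1$. Suppose that it holds for some $j<n-2$. Since $z^*Az=0$, the residual is $F=[z+r_j\ \ r_j]$, so $\sigma_1(F)\ge1$ and $\sigma_2(F)\le\rho_j<\eps$. In the orthonormal basis $z,\ r_j/\rho_j$ of its range, $FF^*$ is represented by
\[
\begin{bmatrix}1&\rho_j\\\rho_j&2\rho_j^2\end{bmatrix}.
\]
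The dominant left singular vector therefore has a nonzero component along $r_j$. Because $D$ is positive definite, $r_j\in\K_{j+1}(A,d)\setminus\K_j(A,d)$. So the rule is well defined at this step and produces $\Z_{j+1}$, which proves the claim.

Every $A\Z_j$ is orthogonal to $z$. The residual norm is thus still at least one after $n-1$ products, and the method needs $n$ products. The cause is the partial stagnation described in \cite{S}. The vector $z$ lies in $\Z_j\cap(A\Z_j)^\perp$, so the residual contains no trace of the direction $Az$ that is needed next.

In Algorithm 1 we may take $Q=[Az\ \ Ad/\|Ad\|]$ at the start. The first row of $C$ is zero and $p=1$, so the stagnating direction $Az$ is selected. Since $A^2z=z$, the next residual is $[r_1\ \ r_1]$, whose norm is at most $\eps/\sqrt2$. The algorithm stops after three products.

\section{Conclusions}\label{sec:conclusions}

The product of the sines between the right-hand sides and the constraint space obeys a bound that depends on how many products with $A$ have been taken, and not on which ones. Continuing with the directions closest to stagnation keeps that decrease from being spent on combinations that have already converged. This gives a form of block GMRES with reduced block sizes that cannot break down and has an a priori bound on its total cost. The bound is optimal, in the sense of Theorem~\ref{thm:minimax}, up to $2L-1$ products.

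We have counted only products with $A$, in exact arithmetic and with the whole basis stored. We do not claim that the new rule beats the standard one on every problem. Its behavior under rounding errors and restarts remains to be studied, as does the extension of Theorem~\ref{thm:minimax} to randomized algorithms.

\end{document}
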